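\documentclass[onecolumn,aps,nofootinbib,tightenlines,notitlepage,11pt,pra]{revtex4-1}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[breaklinks,colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{ntr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rc}{r_{\mathrm{c}}}
\newcommand{\rt}{r_{\mathrm{tel}}}
\newcommand{\cb}{\mathrm{cb}}

\begin{document}

\title{\Large Quantum state merging above the critical rate}
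\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error exponent of one-way quantum state merging in purified distance is known when the cost per copy lies below a critical rate. Above that rate, convex splitting and random decoupling achieve a straight line, while the converse obtained from smooth entropies is strictly larger. We prove that the straight line is the true exponent in two settings, for both the communication cost and the entanglement cost, with no bound on the size of the shared entangled state. First, it is exact on an interval beyond the critical rate whenever the state of the sender $A$ and the reference $R$ is finite-dimensional, has full rank and is not a product. Second, let $R$ be maximally entangled with a Haar random subspace of $AB$, where $|A|=d$ is fixed, $|R|\to\infty$ and $d|R|/|B|\to k\in[2,d^2/400]$. With probability tending to one, the line is exact from the critical rate up to $\frac{2\log d}{k+1}$ bits below the cost of teleportation. For $k\gg\log d$ this leaves only a vanishing window of rates undetermined. The proofs apply non-positive linear maps to the reference, which no protocol acts on.
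\end{abstract}

\maketitle


\section{Introduction}

In quantum state merging~\cite{HOW}, Alice transfers her share $A$ of a pure state $\psi_{ABR}$ to Bob, and neither party acts on the reference $R$. Anshu, Berta, Jain and Tomamichel~\cite{ABJT} built this last fact into their partially smoothed max-information and min-entropy. They showed that these quantities give the one-shot communication cost and entanglement cost of merging, up to a change $\delta$ in the error and an additive term $4\log\frac1\delta$. For classical state splitting they needed only $\log\log\frac1\delta+1$. The quantum bounds have since been used for second-order asymptotics~\cite{AR} and for the strong converse exponent~\cite{BCRT}. When the error is exponentially small, however, the additive term changes the rate. It is then no longer clear that smoothing describes the task.

The question is made precise by the reliability function $E(r)$, the exponent with which the optimal error decays at a cost of $r$ per copy. For the communication cost, Li and Yao~\cite{LY} proved
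\begin{align}\label{eq:known}
\frac12\max_{0\le s\le1}s\,(r-K_{1+s})\ \le\ E(r)\ \le\ \frac12\sup_{s\ge0}s\,(r-K_{1+s})\,,
\end{align}
where $K_\alpha$ is the sandwiched R\'enyi mutual information of $R$ and $A$. The lower bound comes from convex splitting~\cite{ADJ} and the upper bound from smoothing~\cite{LYH}. The two agree up to a critical rate $\rc$. Berta, Cheng and Yao~\cite{BCY} obtained the corresponding low-rate result for the entanglement cost. Above $\rc$ the lower bound is the straight line $\frac12(r-K_2)$, the upper bound is strictly larger, and the problem was left open. In the related task of simulating a classical-quantum channel, the smoothing exponent is correct at all rates~\cite{OYB}. We find that merging behaves in the opposite way.

We prove the following results, each for both costs.
\begin{itemize}
\item If $\rho_{RA}$ has full rank and is not a product, then $E(r)=\frac12(r-K_2)$ on an interval of positive length starting at $\rc$ (Thm.~\ref{thm:full}). For all these states the smoothing converse stops being tight exactly at the critical rate.
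\item For random states with a large maximally mixed reference, in the regime $|A|=d$ and $d|R|/|B|\to k\in[2,d^2/400]$, the same formula holds until $\frac{2\log d}{k+1}$ bits below the cost of teleportation (Thm.~\ref{thm:random}). The max-information of these states is at most $\log 4k$, so above this communication rate smoothing gives no lower bound on the error at all. A family of isotropic states provides explicit examples with a similar range (Thm.~\ref{thm:iso}).
\item Both results follow from one criterion (Thm.~\ref{thm:main}), which transfers a converse from an auxiliary state to the state being merged. Partial smoothing uses that a protocol preserves the marginal on $R$. The criterion uses that a protocol commutes with every linear map on $R$, positive or not.
\end{itemize}

Section~\ref{sec:def} defines the task and collects three lemmas. Section~\ref{sec:comp} proves the criterion, and Sec.~\ref{sec:ex} applies it to the three classes of states. Section~\ref{sec:outlook} lists what remains open.


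\section{Definitions and basic properties}\label{sec:def}

\subsection{Basic notation}

All systems are finite-dimensional and $\log$ has base two. We write $\cB(A)$ for the operators on $A$, $\ntr$ for the normalized trace, $\pi$ for a maximally mixed state and $\Phi$ for a maximally entangled state. A test is an operator $0\le T\le1$. Errors are measured by the purified distance $P=\sqrt{1-F^2}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

A linear map $\cL$ between matrix spaces acts as the identity on systems that are not mentioned. Its Hilbert--Schmidt adjoint is $\cL^\dagger$. Its completely bounded norm is $\|\cL\|_{\cb}=\sup_j\|\cL\otimes\mathrm{id}_j\|$, taken with respect to operator norms. This norm is submultiplicative under compositions and tensor products.

For $\sigma>0$, the sandwiched R\'enyi divergence is
\begin{align}
D_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big]\,.
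\end{align}
It is non-decreasing in $\alpha$ and satisfies data processing for $\alpha\ge\frac12$~\cite{book}. For Hermitian $a$ we put $Q(a\|\sigma):=\tr[(a\sigma^{-1/2})^2]$, so that $D_2=\log Q$ on states. The quadratic form $Q$ is monotone on positive operators $a$. For every test $T$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:cs}
\tr[Ta]^2\le Q(a\|\sigma)\,\tr[T\sigma]\,.
\end{align}
For a probability vector $w$ and a positive vector $u$, not necessarily normalized, we write $D(w\|u):=\sum_bw_b\log(w_b/u_b)$.

\subsection{Merging protocols and their exponents}

Fix a pure state $\psi_{ABR}$, and put $\rho:=\psi_{RA}$ and $d:=|A|$. We restrict $R$ and $A$ to the supports of their marginals.

In a protocol for $n$ copies, Alice and Bob share a state on $A_0B_0$. Alice applies an instrument to $A^nA_0$ and sends the outcome $X$. Bob then applies a channel. There are two costs~\cite{ABJT}.
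\begin{itemize}
\item The \emph{communication cost} is $\log|X|$. The shared state is arbitrary. The target is $\psi^{\otimes n}$, with Bob holding $A^nB^n$.
\item The \emph{entanglement cost} is $\log|A_0|-\log|A_1|$. The shared state is $\Phi_{A_0B_0}$ and $|X|$ is arbitrary. The target is $\psi^{\otimes n}\otimes\Phi_{A_1B_1}$, with Bob holding $A^nB^nB_1$.
\end{itemize}
The error is the purified distance to the target. Let $\eps_n(r)$ be its infimum over protocols of cost at most $nr$, and set
\begin{align}
E(r):=\lim_{n\to\infty}-\frac1n\log\eps_n(r)\,.
\end{align}
Upper bounds on $E$ refer to the limit superior and lower bounds to the limit inferior. Equalities include the existence of the limit.

We treat the two costs together. Let $\Sigma(A)$ be the set of all states on $A$ in the first case, and $\Sigma(A):=\{1_A\}$ in the second. Define
\begin{align}
K_\alpha(\rho):=\min_{\sigma\in\Sigma(A)}D_\alpha(\rho\|\rho_R\otimes\sigma)
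\qquad\text{and}\qquad
\rc:=\frac{\mathrm d}{\mathrm ds}\,sK_{1+s}(\rho)\Big|_{s=1}\,.
\end{align}
Thus $K_\alpha=K_\alpha(\rho)$ is the R\'enyi mutual information or the negative R\'enyi conditional entropy. In particular, $K_\infty$ is $I_{\max}(R;A)$ or $-H_{\min}(A|R)$ as defined in~\cite{ABJT}. For $\alpha>1$ every minimizer is positive definite.

We use the following facts from Hayashi and Tomamichel~\cite{HT}. For $\alpha\ge1$ we have $K_\alpha(\rho^{\otimes m})=mK_\alpha(\rho)$. The function $s\mapsto sK_{1+s}$ is convex and differentiable for $s>0$, and hence $K_2\le\rc\le K_\infty$. Finally, $A^\ell$ has a permutation invariant \emph{universal state} with $\mathrm{poly}(\ell)$ distinct eigenvalues, which dominates every permutation invariant state up to a factor $\mathrm{poly}(\ell)$.

Teleportation has zero error. Its rate is $\rt:=2\log d$ for communication and $\rt:=\log d$ for entanglement. The standard protocols give
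\begin{align}\label{eq:ach}
E(r)\ge\frac12(r-K_2)\qquad\text{for all } r\ge K_2\,.
\end{align}
For communication this is the case $s=1$ of Eq.~\eqref{eq:known}.\footnote{Ref.~\cite{LY} counts qubits. With free entanglement, one qubit is equivalent to two bits.} For entanglement we recall the proof in App.~\ref{app:ach}. The rest of the paper concerns the converse.

\subsection{Basic properties}

Given a state $\xi_{CA^n}$ and a test $T$ on $CA^n$, we write
\begin{align}
p(T):=\tr[T\xi]\qquad\text{and}\qquad q(T):=\max_{\sigma\in\Sigma(A^n)}\tr[T(\xi_C\otimes\sigma)]\,.
\end{align}
Here $q(T)$ is the operator norm or the trace of $\tr_C[\xi_CT]$. So $p$ and $q$ are both multiplicative for product tests on product states.

The first lemma says that a cheap protocol cannot hide correlations from Alice's final system. The system $C$ in it need not be the reference for which the protocol was designed. The passage from $\Lambda$ to $\Lambda/(1+\Lambda)$ in the proof is familiar from pretty good measurements, see e.g.~\cite{Cheng}.

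\begin{lemma}\label{lem:protocol}
Consider a protocol for $n$ copies with cost at most $nr$ and error $\eps$. There are a channel $\cE$ from $A^n$ to a system $G$ and a state $\omega_G$ such that
\begin{align}\label{eq:dec}
P\big(\cE(\rho^{\otimes n}),\rho_R^{\otimes n}\otimes\omega\big)\le\eps
\end{align}
and the following holds. For every state $\xi_{CA^n}$ and test $T$ on $CA^n$ there is a test $\Pi$ on $CG$ with
\begin{align}
\tr[\Pi\,\cE(\xi)]\ge\frac{p(T)}2\qquad\text{and}\qquad\tr[\Pi(\xi_C\otimes\omega)]\le2^{nr+1}q(T)\,.
\end{align}
If $T$ is block diagonal for an orthogonal decomposition of $C$, then so is $\Pi$, and $\Pi$ vanishes on the blocks where $T$ does.
\end{lemma}

\begin{proof}
Dilate Alice's instrument to operators $L_x:A^nA_0\to A_1A'$ with $\sum_xL_x^\dagger L_x=1$. For the communication cost, take $A_1$ trivial. Let $\theta$ be the initial state of $A_0$, and put
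\begin{align}
G:=XA_1A',\qquad U:=\sum_x|x\rangle\otimes L_x,\qquad\cE(\cdot):=\sum_x|x\rangle\langle x|\otimes L_x(\,\cdot\otimes\theta)L_x^\dagger\,.
\end{align}
The target is pure. By Uhlmann's theorem, the final state including $XA'$ is therefore $\eps$-close to the product of the target with some state $\omega_{XA'}$. After dephasing, $\omega_{XA'}=\sum_x|x\rangle\langle x|\otimes\omega^x$. Discarding Bob's systems gives Eq.~\eqref{eq:dec} with $\omega:=\pi_{A_1}\otimes\omega_{XA'}$.

Define the probability vector $v_x:=\frac12(\tr\omega^x+1/|X|)$ and the operators
\begin{align}
\Lambda:=\sum_x\frac1{v_x}\,|x\rangle\langle x|\otimes L_x(T\otimes1_{A_0})L_x^\dagger,\qquad\Pi:=\frac\Lambda{1+\Lambda}\,.
\end{align}
The claims about blocks are clear. The operator $Z:=U(T\otimes1)U^\dagger$ is a test, and $Z\le\Lambda$ by Cauchy--Schwarz. Operator monotonicity gives $\Pi\ge Z/(1+Z)\ge Z/2$. As $\Pi$ is diagonal in $x$, it follows that $\tr[\Pi\,\cE(\xi)]=\tr[U^\dagger\Pi U(\xi\otimes\theta)]\ge p(T)/2$.

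For the second bound we use $\Pi\le\Lambda$. In the communication case, $1/v_x\le2|X|$ gives
\begin{align}
\tr[\Lambda(\xi_C\otimes\omega)]\le2|X|\,\tr\big[T(\xi_C\otimes\tr_{A_0}U^\dagger\omega U)\big]\le2|X|\,q(T)\,,
\end{align}
because $U^\dagger\omega U$ has trace at most one. In the entanglement case, $\omega^x/v_x\le2$ gives
\begin{align}
\tr[\Lambda(\xi_C\otimes\omega)]\le\frac2{|A_1|}\sum_x\tr\big[\xi_CL_x(T\otimes1)L_x^\dagger\big]=\frac{2|A_0|}{|A_1|}\,q(T)\,.
\end{align}
\end{proof}

The next lemma expresses $K_2$ through tests. It follows the pinching argument of~\cite{HT}.

\begin{lemma}\label{lem:tests}
For every state $\xi_{CA}$ with $\xi_C>0$ there are tests $T_\ell$ for $\xi^{\otimes\ell}$ such that
\begin{align}\label{eq:good}
\frac{p(T_\ell)^2}{q(T_\ell)}\ge\frac{2^{\ell K_2(\xi)}}{\mathrm{poly}(\ell)}\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\sigma_\ell$ be the universal state for the communication cost, and the identity for the entanglement cost. Put $\Omega:=\xi_C^{\otimes\ell}\otimes\sigma_\ell$, and let $\bar\xi$ be the pinching of $\xi^{\otimes\ell}$ by the eigenspaces of $\Omega$. Then $\xi^{\otimes\ell}\le\mathrm{poly}(\ell)\,\bar\xi$. By additivity,
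\begin{align}
\bar Q:=Q(\bar\xi\|\Omega)\ge2^{\ell K_2(\xi)}/\mathrm{poly}(\ell)\,.
\end{align}
We have $\bar Q=\tr[\bar\xi Z]$, where $Z:=\bar\xi\,\Omega^{-1}\le2^{O(\ell)}$. Eigenvalues of $Z$ below $\bar Q/2$ contribute at most half of $\bar Q$. The others lie in $O(\ell)$ intervals of the form $[z,2z)$. The spectral projection $T_\ell$ of one such interval therefore satisfies
\begin{align}
z\,p(T_\ell)\ge\bar Q/O(\ell)\qquad\text{and}\qquad\tr[T_\ell\,\Omega]\le p(T_\ell)/z\,.
\end{align}
Since $T_\ell$ is permutation invariant, $q(T_\ell)\le\mathrm{poly}(\ell)\tr[T_\ell\,\Omega]$.
\end{proof}

The third lemma bounds the purified distance by means of an observable whose operator norm may be large.

\begin{lemma}\label{lem:obs}
Let $\tau,\Omega$ be states and let $W$ be Hermitian, with $\tr[\chi W^4]\le\tr[\chi W^2]$ for both $\chi=\tau$ and $\chi=\Omega$. If $\tr[(\tau-\Omega)W]\ge h$ and $\tr[\Omega W^2]\le h$, then $P(\tau,\Omega)^2\ge h/12$.
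\end{lemma}

\begin{proof}
Choose purifications whose distance $\beta:=\||\tau\rangle-|\Omega\rangle\|$ satisfies $\beta^2=2-2F\le2P^2$. For Hermitian $H$,
\begin{align}
\big|\tr[(\tau-\Omega)H]\big|\le\beta\,\big(\|H|\tau\rangle\|+\|H|\Omega\rangle\|\big)\,.
\end{align}
Put $u:=\|W|\tau\rangle\|$ and $v:=\|W|\Omega\rangle\|\le\sqrt h$. The choice $H=W^2$ gives $u^2-v^2\le\beta(u+v)$, so $u\le v+\beta$. The choice $H=W$ then gives $h\le\beta(2\sqrt h+\beta)$. Hence $\beta\ge(\sqrt2-1)\sqrt h$.
\end{proof}


\section{Comparison with an auxiliary state}\label{sec:comp}

\subsection{Amplifiers}

The line in Eq.~\eqref{eq:ach} depends on $\rho$ only through $K_2$. Another state with the same $K_2$ may have a much larger critical rate. We look for such a state among the images of $\rho$ under linear maps on $R$.

\begin{definition}\label{def:amp}
An \emph{amplifier} for $\rho_{RA}$ is a finite family of Hermiticity preserving linear maps $\cT_b:\cB(C_b)\to\cB(R)$ with the following properties. Here $C:=\bigoplus_bC_b$, and $\cT(\bigoplus_by_b):=\sum_b\cT_b(y_b)$.
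\begin{enumerate}
\item $\cT(1)=1$, and $\xi_{CA}:=\bigoplus_b\xi_b$ with $\xi_b:=\cT_b^\dagger(\rho)$ is a state with $\xi_C>0$.
\item $\tr[\rho_R\,\cT(y)^\dagger\cT(y)]\le\tr[\xi_C\,y^\dagger y]$ for all block diagonal $y$.
\item $Q(\xi\|\xi_C\otimes\sigma)=Q(\rho\|\rho_R\otimes\sigma)$ for all $\sigma>0$ on $A$.
\end{enumerate}
\end{definition}

Note that $\xi_C=\cT^\dagger(\rho_R)$ and $K_2(\xi)=K_2(\rho)$. We call $b$ the \emph{label} and attach three positive numbers to it. Fix a minimizer $\sigma_*$ for $K_2(\rho)$, and let
\begin{align}
\cH:=\mathrm{span}\big\{(\cT(y)\otimes1_B)v\ :\ y\text{ block diagonal},\ v\in\mathrm{supp}\,\psi_{RB}\big\}\subseteq RB\,.
\end{align}
We define
\begin{align}
t_b:=\tr\xi_b,\qquad
w_b:=2^{-K_2}\,Q\big(\xi_b\big\|\cT_b^\dagger(\rho_R)\otimes\sigma_*\big),\qquad
\kappa_b:=\big\|\,y\mapsto(\cT_b(y)\otimes1_B)|_{\cH}\,\big\|_{\cb}\,.
\end{align}
In the last expression the operator is viewed as a map from $\cH$ to $RB$. Both $t$ and $w$ are probability vectors, and $\kappa_b\le\|\cT_b\|_{\cb}$.

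\begin{theorem}\label{thm:main}
Suppose that, for some $m\ge1$, the state $\rho^{\otimes m}$ has an amplifier with $D(w\|\kappa)>0$. Then
\begin{align}
E(r)=\frac12(r-K_2)\qquad\text{for}\qquad\rc\le r<\max\Big\{\rc+\frac{D(w\|\kappa)}m,\ K_2+\frac{D(w\|t)}m\Big\}\,.
\end{align}
\end{theorem}

Two ideas in the proof have precedents in channel coding. Dalai~\cite{Dalai}, following Lov\'asz, bounds the reliability of a channel by the sphere-packing bound of an auxiliary channel with related overlaps. The straight-line bound of Shannon, Gallager and Berlekamp~\cite{SGB} divides the block into two parts that are treated differently. The conclusion also has an analogue: Barg and McGregor~\cite{BM} showed that the random coding exponent of some binary symmetric channels stays exact past the critical rate. The additional difficulty here is to move a test through a non-positive map without any loss in the exponent. The condition $D(w\|\kappa)>0$ provides the control of fourth moments that this requires.

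\subsection{Proof of the criterion}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
We write the proof for $m=1$. For general $m$, replace $\rho$ by $\rho^{\otimes m}$, which multiplies $K_\alpha$, $\rc$ and $r$ by $m$. Incomplete groups of $m$ copies are then counted among the leftover copies in Step~4. By Eq.~\eqref{eq:ach} only the upper bound is needed. Since $\eps_n(r)$ is non-increasing in $r$, we may assume $r>\rc$.

\medskip\noindent\emph{Step 1: tests with typical labels.}
Let $S_\ell$ and $T_\ell$ be the tests of Lem.~\ref{lem:tests} for $\rho$ and for $\xi$. Dephasing the labels changes neither $p(T_\ell)$ nor $q(T_\ell)$, so we take $T_\ell$ block diagonal. Let $\cF_\ell$ be the set of label sequences in which the frequency of every $b$ is within $\ell^{-1/3}$ of $w_b$. Apply Eq.~\eqref{eq:cs} with the second argument $(\xi_C\otimes\sigma_*)^{\otimes\ell}$. It shows that the sequences outside $\cF_\ell$ contribute at most
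\begin{align}
\sqrt{q(T_\ell)\,2^{\ell K_2}\,w^{\otimes\ell}(\cF_\ell^{\mathrm c})}\ \le\ p(T_\ell)\sqrt{\mathrm{poly}(\ell)\,e^{-2\ell^{1/3}}}
\end{align}
to $p(T_\ell)$, where we used Eq.~\eqref{eq:good} and Hoeffding's inequality. We set $T_\ell$ to zero on these sequences. Eq.~\eqref{eq:good} remains true for large $\ell$. Counting types gives
\begin{align}
p(T_\ell)&\le\sum_{\mathbf b\in\cF_\ell}\prod_it_{b_i}\le2^{-\ell D(w\|t)+o(\ell)}\,,\label{eq:psmall}\\
\nu_\ell&:=\sum_{\mathbf b\in\cF_\ell}\prod_i\kappa_{b_i}\le2^{-\ell D(w\|\kappa)+o(\ell)}\,.\label{eq:nu}
\end{align}

\medskip\noindent\emph{Step 2: moments of a transferred test.}
Let $G'$ be any system, and let $Y$ be a test on $C^{j\ell}G'$ that is block diagonal in the labels. Assume that $Y$ vanishes unless each of the $j$ groups of $\ell$ labels lies in $\cF_\ell$. Put $W:=\cT^{\otimes j\ell}(Y)$.

Property~2 says that $\cT$ is a contraction between Hilbert spaces, and tensor products of contractions are contractions. Together with $Y^2\le Y$, this gives for every $\Omega'\ge0$ on $G'$
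\begin{align}\label{eq:second}
\tr[(\rho_R^{\otimes j\ell}\otimes\Omega')W^2]\le\tr[(\xi_C^{\otimes j\ell}\otimes\Omega')Y]\,.
\end{align}

Next, let $\chi$ be obtained from $\rho^{\otimes j\ell}$ by a completely positive map from $A^{j\ell}$ to $G'$. This includes all products $\rho_R^{\otimes j\ell}\otimes\Omega'$. We claim that
\begin{align}\label{eq:fourth}
\tr[\chi W^4]\le\nu_\ell^{2j}\,\tr[\chi W^2]\,.
\end{align}
Indeed, a Stinespring operator of the map, with environment $G''$, turns $|\psi\rangle^{\otimes j\ell}$ into a purification $|\chi\rangle\in(\mathrm{supp}\,\psi_{RB})^{\otimes j\ell}\otimes G'G''$. The vector $W|\chi\rangle$ then lies in $\cH^{\otimes j\ell}\otimes G'G''$. Each block of $Y$ is a contraction. So the triangle inequality and the definition of $\kappa_b$ show that $W$ has norm at most $\nu_\ell^j$ on this subspace. Hence $\|W^2|\chi\rangle\|\le\nu_\ell^j\|W|\chi\rangle\|$.

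\medskip\noindent\emph{Step 3: likelihood ratios.}
Put
\begin{align}
x_\ell:=\frac1\ell\log\frac{p(S_\ell)}{q(S_\ell)}\qquad\text{and}\qquad y_\ell:=\frac1\ell\log\frac{p(T_\ell)}{q(T_\ell)}\,.
\end{align}
We show that $x_\ell<r<y_\ell$ for large $\ell$. By Eq.~\eqref{eq:good},
\begin{align}\label{eq:plarge}
p(S_\ell)\ge2^{\ell(K_2-x_\ell)-o(\ell)}\qquad\text{and}\qquad p(T_\ell)\ge2^{\ell(K_2-y_\ell)-o(\ell)}\,.
\end{align}
For $s>1$, data processing gives $p(S_\ell)^{1+s}q(S_\ell)^{-s}\le2^{\ell sK_{1+s}}$. Thus $(s-1)x_\ell\le sK_{1+s}-K_2+o(1)$. Letting $s\downarrow1$ yields $\limsup x_\ell\le\rc$.

Eqs.~\eqref{eq:psmall} and~\eqref{eq:plarge} give the first lower bound, $\liminf y_\ell\ge K_2+D(w\|t)$.

For the second lower bound, fix $s\in[\frac13,1)$ and a minimizer $\sigma$ for $K_{1+s}$. Put $\Omega:=(\rho_R\otimes\sigma)^{\otimes\ell}$ and $W:=\cT^{\otimes\ell}(T_\ell)$, so that $\tr[\rho^{\otimes\ell}W]=p(T_\ell)$. The exponent $(1+s)/s$ lies in $(2,4]$. Interpolating between Eqs.~\eqref{eq:second} and~\eqref{eq:fourth} gives
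\begin{align}
\tr\big[\Omega\,|W|^{(1+s)/s}\big]\le\nu_\ell^{(1-s)/s}\,q(T_\ell)\,.
\end{align}
Now measure $W$, and apply H\"older's inequality and data processing:
\begin{align}
p(T_\ell)^{1+s}\le2^{\ell sK_{1+s}}\,\tr\big[\Omega\,|W|^{(1+s)/s}\big]^s\le2^{\ell sK_{1+s}}\,\nu_\ell^{1-s}\,q(T_\ell)^s\,.
\end{align}
With Eqs.~\eqref{eq:nu} and~\eqref{eq:plarge} this becomes
\begin{align}
y_\ell\ge\frac{K_2-sK_{1+s}}{1-s}+D(w\|\kappa)-o(1)\,.
\end{align}
Letting $s\uparrow1$ yields $\liminf y_\ell\ge\rc+D(w\|\kappa)$.

\medskip\noindent\emph{Step 4: combining the tests.}
Fix $\eta>0$. Choose $\ell$ so large that $x_\ell<r<y_\ell$, that $\nu_\ell\le1$, and that both tests satisfy $p^2/q\ge2^{\ell(K_2-\eta)}$. From now on $\ell$ is fixed, and $c,c'>0$ denote constants that do not depend on $n$ or on the protocol.

Divide $n$ copies into $\lfloor n/\ell\rfloor$ groups of $\ell$ and fewer than $\ell$ leftover copies. On $j$ groups take the state $\xi^{\otimes\ell}$ and the test $T_\ell$. On the other groups take $\rho^{\otimes\ell}$ and $S_\ell$. On the leftover copies take $\rho$ and the identity test. Call the resulting state $\xi_n$, and let $p,q$ be the parameters of the product test.

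For large $n$, the ratio $p/q$ is below $8\cdot2^{nr}$ when $j=0$ and above it when $j=\lfloor n/\ell\rfloor$. It changes by a fixed factor when $j$ increases by one. So some $j$ satisfies
\begin{align}\label{eq:choice}
8\cdot2^{nr}\le\frac pq\le c\,2^{nr},\qquad\text{and hence}\qquad p\ge c'\,2^{n(K_2-\eta-r)}\,.
\end{align}

Take any protocol with cost at most $nr$ and error $\eps$. Lemma~\ref{lem:protocol}, applied to $\xi_n$ and the product test, gives $\cE$, $\omega$ and a test $\Pi$. Put
\begin{align}
W:=\cT^{\otimes j\ell}(\Pi),\qquad\tau:=\cE(\rho^{\otimes n}),\qquad\Omega:=\rho_R^{\otimes n}\otimes\omega\,.
\end{align}
The maps $\cE$ and $\cT^\dagger$ act on different systems, so they commute. Therefore
\begin{align}
\tr[\tau W]=\tr[\Pi\,\cE(\xi_n)]\ge\frac p2\qquad\text{and}\qquad\tr[\Omega W]\le2^{nr+1}q\le\frac p4\,.
\end{align}
Step~2 applies to $Y=\Pi$, with $G'$ consisting of $G$ and the remaining copies of $R$. Eq.~\eqref{eq:second} gives $\tr[\Omega W^2]\le p/4$. Eq.~\eqref{eq:fourth} gives the fourth-moment hypothesis of Lem.~\ref{lem:obs} for both $\tau$ and $\Omega$. That lemma and Eq.~\eqref{eq:dec} imply $\eps^2\ge p/48$. By Eq.~\eqref{eq:choice}, $E(r)\le\frac12(r-K_2+\eta)$, and $\eta$ was arbitrary.
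\end{proof}


\section{Exact reliability functions}\label{sec:ex}

\subsection{Overview}

We construct two kinds of amplifier. The first is a small perturbation of the identity on many copies and exists for every correlated state of full rank. The second acts on one copy. It replaces $\rho$ by a nearly maximally entangled state that is erased most of the time. Every theorem below holds for both costs.

\subsection{States of full rank}

\begin{theorem}\label{thm:full}
Let $\rho_{RA}>0$ and $\rho_{RA}\ne\rho_R\otimes\rho_A$. Then there is $r_*>\rc$ such that
\begin{align}
E(r)=\frac12(r-K_2)\qquad\text{for}\qquad\rc\le r<r_*\,.
\end{align}
\end{theorem}

The hypothesis holds for almost every pure state when $|A|,|R|\ge2$ and $|B|\ge|A||R|$. The derivative of $s(r-K_{1+s})$ at $s=1$ is $r-\rc$. So the upper bound in Eq.~\eqref{eq:known} is strict throughout $(\rc,r_*)$. The interval produced by the proof can be very short.

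\begin{proof}
Put $Z:=\rho-\rho_R\otimes\rho_A$ and $\zeta:=\rho^{-1/2}Z\rho^{-1/2}$. With $\sigma_*$ a minimizer for $K_2$, set
\begin{align}
u:=2^{-K_2}Q(Z\|\rho_R\otimes\sigma_*)\in(0,1),\qquad\delta:=\frac{u^4}5\,e^{-30/u^4}\,.
\end{align}
Fix a positive integer $m\ge\|\zeta^2-\zeta\|/\delta$.

Let $\cR_i$ act on the $i$th factor of $\cB(R^m)$ by $y\mapsto\tr[\rho_Ry]\,1$. These maps are commuting orthogonal projections for the inner product $\tr[\rho_R^{\otimes m}y^\dagger y']$. Define
\begin{align}
\cN:=\frac1m\sum_{i=1}^m(\mathrm{id}-\cR_i),\qquad
\cM_1:=\sqrt\eta\,(\cN^2+\delta),\qquad
\cM_0:=\sqrt{\mathrm{id}-\cM_1^2}\,,
\end{align}
where $\eta\in(0,\frac1{25})$ will be chosen small. We have $\|\cN\|_{\cb}\le2$ and $\|\cM_1\|_{\cb}\le5\sqrt\eta$. The binomial series then gives $\|\cM_0\|_{\cb}\le1+25\eta$. Take $C_0=C_1=R^m$ and
\begin{align}
\cT_b:=\sqrt{t_b}\,\cM_b,\qquad t_1:=\eta\delta^2,\qquad t_0:=1-\eta\delta^2\,.
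\end{align}
We check that this is an amplifier for $\rho^{\otimes m}$.

Since $\cN(1)=0$ and $\cN^\dagger(\rho_R^{\otimes m})=0$, the map $\cT$ is unital and $\xi_C=\bigoplus_bt_b\,\rho_R^{\otimes m}$. Let $\zeta_i$ denote $\zeta$ acting on the $i$th copy. Then
\begin{align}
(\rho^{\otimes m})^{-\frac12}\,(\cN^\dagger)^2(\rho^{\otimes m})\,(\rho^{\otimes m})^{-\frac12}
&=\frac1{m^2}\Big(\sum_{i\ne i'}\zeta_i\zeta_{i'}+\sum_i\zeta_i\Big)\notag\\
&=\frac1{m^2}\Big(\big(\textstyle\sum_i\zeta_i\big)^2-\sum_i(\zeta_i^2-\zeta_i)\Big)\ \ge\ -\delta\,,
\end{align}
so $\xi_1\ge0$. As $\eta\to0$ we have $\xi_0\to\rho^{\otimes m}>0$. Choosing $\eta$ small gives Property~1. Property~2 holds because the $\cM_b$ are self-adjoint and $\cM_0^2+\cM_1^2=\mathrm{id}$.

For Property~3, expand $\rho^{\otimes m}=\sum_{S\subseteq[m]}Z_S$, where $Z_S$ has the factor $Z$ on $S$ and $\rho_R\otimes\rho_A$ elsewhere. Since $\tr_RZ=0$, these terms are orthogonal for the quadratic form $Q(\cdot\|\rho_R^{\otimes m}\otimes\sigma)$, for every $\sigma>0$ on $A^m$. Moreover $\cN^\dagger(Z_S)=\frac{|S|}mZ_S$. The block $b$ contributes $Q(\cM_b^\dagger(\rho^{\otimes m})\|\rho_R^{\otimes m}\otimes\sigma)$ to $Q(\xi\|\xi_C\otimes\sigma)$. So Property~3 also follows from $\cM_0^2+\cM_1^2=\mathrm{id}$.

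By additivity, $\sigma_*^{\otimes m}$ is a minimizer for $K_2(\rho^{\otimes m})$. With this choice the same expansion gives
\begin{align}
w_1=\eta a,\qquad a:=\mathbb E\Big[\big((J/m)^2+\delta\big)^2\Big]\in[u^4,4]\,,
\end{align}
where $J$ is binomial with parameters $m$ and $u$. We also have $\kappa_1\le5\eta\delta$ and $\kappa_0\le1+25\eta$. Using $w_0\ln w_0\ge w_0-1$, we find
\begin{align}
D(w\|\kappa)\ln2\ \ge\ \eta a\ln\frac a{5\delta}-4\eta-25\eta\ \ge\ \eta\ >\ 0\,.
\end{align}
Theorem~\ref{thm:main} gives the claim with $r_*=\rc+\eta/m$.
\end{proof}

\subsection{Isotropic states}\label{sec:iso}

\begin{theorem}\label{thm:iso}
Let $\rho_{RA}=(1-\lambda)\,\pi\otimes\pi+\lambda\Phi$ with $|R|=|A|=d$ and $\frac1d\le\lambda\le\frac18$. Then
\begin{align}
E(r)=\frac12(r-K_2)\qquad\text{for}\qquad\rc\le r<\rt-\frac{2(1-\lambda^2)\log d}{1+(d^2-1)\lambda^2}\,,
\end{align}
where $K_2=\rt-2\log d+\log\big(1+(d^2-1)\lambda^2\big)$.
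\end{theorem}

For example, take the communication cost and $\lambda=d^{-1/2}$ with $d$ large. Then $K_\infty=\frac32\log d+o(1)$, while the formula holds up to $2\log d-o(1)$.

We describe the amplifier in a form that also covers the next subsection. Let $x_0=1,x_1,\dots,x_{d^2-1}$ be Hermitian $d\times d$ matrices with $\ntr[x_ix_j]=\delta_{ij}$. Then $\Phi=d^{-2}\sum_{j\ge0}x_j\otimes x_j^T$. Suppose that
\begin{align}\label{eq:expand}
\rho=\frac1{|R|}\Big(1\otimes\rho_A+\sum_{j\ge1}g_j\otimes a_j\Big)\,,
\end{align}
where $1,g_1,\dots,g_{d^2-1}$ are Hermitian and orthonormal for $\ntr$. For $t\in(0,1)$ take $C_0=\mathbb C$, $C_1=\mathbb C^d$ and
\begin{align}\label{eq:erasure}
\cT_0(y):=(1-t)\,y\,1,\qquad\cT_1(y):=t\ntr[y]\,1+\sqrt t\,\sum_{j\ge1}\ntr[x_jy]\,g_j\,.
\end{align}
The map $\cT$ is unital, $\xi_C=(1-t)\oplus t\pi$, and
\begin{align}\label{eq:xi1}
\xi_0=(1-t)\rho_A,\qquad\xi_1=\frac1d\Big(t\,1\otimes\rho_A+\sqrt t\,\sum_{j\ge1}x_j\otimes a_j\Big)\,.
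\end{align}
The operators $1$ and $0\oplus t^{-1/2}x_j$, $j\geq1$, are orthonormal for the inner product $\tr[\xi_Cy^\dagger y']$. The map $\cT$ sends them to $1$ and $g_j$ and vanishes on their orthogonal complement. This gives Property~2. Both sides of Property~3 equal $Q(\rho_A\|\sigma)+\sum_jQ(a_j\|\sigma)$.

So Eq.~\eqref{eq:erasure} defines an amplifier whenever $\xi_1\ge0$. Its parameters satisfy
\begin{align}\label{eq:w0}
t_1=t,\qquad w_0=(1-t)\,2^{-K_2}Q(\rho_A\|\sigma_*),\qquad\kappa_0\le1\,.
\end{align}
Since the entropy of $w$ is at most one bit,
\begin{align}\label{eq:suff}
w_1\ge\tfrac12\quad\text{and}\quad\kappa_1<\tfrac14\qquad\implies\qquad D(w\|\kappa)>0\,.
\end{align}

\begin{proof}[Proof of Thm.~\ref{thm:iso}]
Here $g_j=x_j$ and $a_j=\lambda x_j^T/d$. Take $t=\lambda^2$. Then $\xi_1=\lambda^2\Phi\ge0$. Also $\cT_1(y)=\lambda y-\lambda(1-\lambda)\ntr[y]\,1$, so $\kappa_1\le2\lambda-\lambda^2<\frac14$. From $\sum_{j\ge0}x_j^Tyx_j^T=d\tr[y]\,1$ we obtain
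\begin{align}\label{eq:Qiso}
Q(\rho\|\pi\otimes\sigma)=\frac{1-\lambda^2}{d^2}\tr[\sigma^{-1}]+\frac{\lambda^2}d\big(\tr\sigma^{-1/2}\big)^2\,.
\end{align}
Among states, this function has the unique minimizer $\pi$. This gives the stated value of $K_2$. For either cost,
\begin{align}
w_0=\frac{1-\lambda^2}{1+(d^2-1)\lambda^2}\le\frac12\qquad\text{and}\qquad K_2+D(w\|t)=\rt-2w_0\log d\,.
\end{align}
Now apply Eq.~\eqref{eq:suff} and Thm.~\ref{thm:main}.
\end{proof}

\subsection{Random states}

Let $V:R\to AB$ be a Haar random isometry and put
\begin{align}\label{eq:ensemble}
|\psi\rangle:=|R|^{-1/2}\sum_i|i\rangle_R\otimes\overline V|i\rangle\,.
\end{align}
The complex conjugate does not change the distribution, and it avoids transposes below. Thus $\rho_{RA}$ is the Choi state of a random channel with environment $B$.

\begin{theorem}\label{thm:random}
Fix $d=|A|$ and $k\in[2,d^2/400]$. Let $|R|\to\infty$ with $d|R|/|B|\to k$. With probability tending to one, the state~\eqref{eq:ensemble} satisfies
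\begin{align}\label{eq:random}
E(r)=\frac12(r-K_2)\qquad\text{for}\qquad\rc\le r\le\rt-\frac{2\log d}{k+1}\,.
\end{align}
Moreover, with probability tending to one, $\rc\le K_\infty\le\rt-\log\frac{d^2}{4k}$, and $E(r)<\infty$ for every $r<\rt$.
\end{theorem}

The state is drawn first and is then held fixed while $n\to\infty$. Eq.~\eqref{eq:random} is an exact identity for that state. Together with Eq.~\eqref{eq:known}, it gives for the communication cost
\begin{align}
E(r)=\begin{cases}
\frac12\max_{0\le s\le1}s\,(r-K_{1+s})&\text{if }0\le r\le\frac{2k}{k+1}\log d\,,\\[1mm]
\infty&\text{if }r\ge2\log d\,.
\end{cases}
\end{align}
The window between these ranges shrinks to zero when $k\gg\log d$. In contrast, the upper bound in Eq.~\eqref{eq:known} is already infinite for $r>\log4k$.

The theorem also limits possible improvements of the one-shot bounds in~\cite{ABJT}. Suppose that every state could be merged with any error $\delta$ using $I_{\max}(R;A)+c\log\frac1\delta+O(1)$ bits. This would give $E(r)\ge(r-K_\infty)/c$. For $k=2$ and $r=\frac43\log d$ we have $K_\infty\le3$ and $E(r)\le r/2$. Letting $d\to\infty$ forces $c\ge2$. In particular, the classical term $\log\log\frac1\delta$ has no counterpart for quantum state merging.

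\begin{proof}[Proof of Thm.~\ref{thm:random}]
Put $\mu:=k/d^2\le\frac1{400}$, $\Theta:=VV^\dagger$ and $\cJ(x):=V^\dagger(x\otimes1_B)V$. Then $\ntr\Theta\to\mu$ and
\begin{align}
\rho=\frac1{d|R|}\sum_{j\ge0}\cJ(x_j)\otimes x_j^T\,.
\end{align}
All limits below are in probability.

We use Voiculescu's asymptotic freeness theorem~\cite{Voi}. It states that the normalized trace of each word in $\Theta$ and matrices $x\otimes1_B$ converges to its trace in the free product $\cA$ of $(\cB(\mathbb C^d),\ntr)$ with the algebra of a projection of trace $\mu$. We denote that projection by $\Theta$ as well. The Hilbert space $L^2(\cA)$ is the orthogonal sum of the scalars and the spaces of alternating words in traceless matrices and $\Theta^\circ:=\Theta-\mu$. Each of these spaces carries the tensor product inner product.

\medskip\noindent\emph{Step 1: second moments.}
The following calculation is closely related to that of Hayden and Winter for conjugate random channels~\cite{HW}. For $i,j\ge1$, freeness gives
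\begin{align}
\ntr\cJ(x_j)\to0\qquad\text{and}\qquad\ntr[\cJ(x_i)\cJ(x_j)]\to\mu\,\delta_{ij}\,.
\end{align}
Gram--Schmidt orthonormalization therefore puts $\rho$ in the form~\eqref{eq:expand}, with
\begin{align}\label{eq:limits}
g_j=\mu^{-1/2}\cJ\big(x_j+o(1)\big),\qquad a_j\to\frac{\sqrt\mu}d\,x_j^T,\qquad\rho_A\to\pi\,.
\end{align}
Fix $t\in(\mu,\frac1{300})$ and consider the maps~\eqref{eq:erasure}. By Eq.~\eqref{eq:xi1},
\begin{align}
\xi_1/t\ \to\ \big(1-\sqrt{\mu/t}\,\big)\,\pi\otimes\pi+\sqrt{\mu/t}\;\Phi\ >\ 0\,.
\end{align}
So these maps form an amplifier with probability tending to one.

The function $\sigma\mapsto Q(\rho\|\pi\otimes\sigma)$ converges to the right side of Eq.~\eqref{eq:Qiso} with $\lambda^2=\mu$, uniformly on compact sets of positive definite $\sigma$. It is bounded below by $\lambda_{\min}(\rho_A)^2\tr[\sigma^{-1}]$, so its minimizers among states stay in such a set. They therefore converge to $\pi$. For either cost, Eq.~\eqref{eq:w0} now gives
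\begin{align}\label{eq:wlimit}
K_2\to\rt-2\log d+\log(k+1-\mu),\qquad w_0\to\frac{1-t}{k+1-\mu}<\frac13\,.
\end{align}
The limit of $K_2+D(w\|t)$ is continuous in $t$. At $t=\mu$ its value is
\begin{align}\label{eq:endpoint}
\rt-\frac{2(1-\mu)\log d}{k+1-\mu}\ >\ \rt-\frac{2\log d}{k+1}\,.
\end{align}
We choose $t$ so close to $\mu$ that the strict inequality persists.

\medskip\noindent\emph{Step 2: the norm $\kappa_1$.}
Consider the vectors
\begin{align}\label{eq:vectors}
\big(\cJ(x_{j_1})\cdots\cJ(x_{j_l})\otimes\langle a|_A\otimes1_B\big)|\psi\rangle,\qquad0\le l\le2,\quad j_i\ge1,\quad1\le a\le d\,.
\end{align}
Those with $l\le1$ span $\cH$, and $\cT_1(y)\otimes1_B$ maps $\cH$ into the span of all of them. Up to the common factor $1/\ntr\Theta$, their inner products equal the inner products, for $\ntr$, of the matrices
\begin{align}\label{eq:words}
\Theta\,x_{j_1}\Theta\cdots x_{j_l}\Theta\,|a\rangle\langle1|\,.
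\end{align}
In this correspondence $\cJ(x)$ acts as left multiplication by $\Theta x\Theta$.

The elements~\eqref{eq:words} are linearly independent in $L^2(\cA)$. To see this, note that each has no component with more than $l+1$ letters $\Theta^\circ$. Its component with exactly $l+1$ such letters is $\Theta^\circ x_{j_1}\Theta^\circ\cdots\Theta^\circ|a\rangle\langle1|$. For fixed $l$ these components are non-zero and mutually orthogonal.

The Gram matrix of the vectors~\eqref{eq:vectors} thus has a non-singular limit. After orthonormalizing them in order of increasing $l$, the map $y\mapsto(\cT_1(y)\otimes1)|_{\cH}$ becomes a convergent sequence of maps between fixed matrix spaces. Its completely bounded norm converges too. By Eq.~\eqref{eq:limits}, the limit sends $y$ to a restriction of left multiplication by
\begin{align}\label{eq:limitmap}
t\ntr[y]+\sqrt{t/\mu}\;\Theta\,(y-\ntr y)\,\Theta\,.
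\end{align}

We bound this by a standard estimate for free products. Let $\Xi$ project $L^2(\cA)$ onto the span of the words that begin with a traceless matrix. Then $\Xi\Theta\Xi=\mu\,\Xi$, so $\|\Theta\Xi\|=\sqrt\mu$. For traceless $y$ we have $(1-\Xi)y(1-\Xi)=0$. Let $Y$ be a $d\times d$ matrix with matrix coefficients, and put $Y^\circ:=Y-1\otimes(\ntr\otimes\mathrm{id})(Y)$. Then $Y^\circ=\Xi Y^\circ+(1-\Xi)Y^\circ\Xi$, and hence
\begin{align}
\|\Theta Y^\circ\Theta\|\le2\sqrt\mu\,\|Y^\circ\|\le4\sqrt\mu\,\|Y\|\,.
\end{align}
With Eq.~\eqref{eq:limitmap} this gives $\lim\kappa_1\le t+4\sqrt t<\frac14$. Now Eqs.~\eqref{eq:suff}, \eqref{eq:wlimit} and~\eqref{eq:endpoint}, together with Thm.~\ref{thm:main}, prove Eq.~\eqref{eq:random}.

\medskip\noindent\emph{Step 3: the remaining claims.}
The states $\psi_{RA}$ and $\psi_B$ have the same non-zero eigenvalues, so $\rho\le\|\tr_A\Theta\|\;\pi_R\otimes1_A$. Write $V=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$, where $\Gamma$ has independent complex Gaussian entries of variance $1/(d|B|)$. Both $\Gamma^\dagger\Gamma$ and $\tr_A\Gamma\Gamma^\dagger$ are Wishart matrices. Their extreme eigenvalues converge to the edges of the Marchenko--Pastur law~\cite{BY}. Hence
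\begin{align}
\|\tr_A\Theta\|\le\frac{\|\tr_A\Gamma\Gamma^\dagger\|}{\lambda_{\min}(\Gamma^\dagger\Gamma)}\ \to\ \frac{(\sqrt k+1)^2}{d\,(1-\sqrt\mu)^2}<\frac{4k}d\,,
\end{align}
which gives the bound on $K_\infty$. Finally, by Eq.~\eqref{eq:limits} the operators $\rho_A$ and $a_j$ span $\cB(A)$ with probability tending to one. Lemma~\ref{lem:finite} in App.~\ref{app:finite} then shows that $E(r)<\infty$ for $r<\rt$.
\end{proof}


\section{Outlook}\label{sec:outlook}

For the states treated here, the loss of convex splitting and decoupling relative to smoothing is a property of state merging itself. We have not determined $E(r)$ for every state at every rate. The main remaining problem is to find the largest rate at which $E(r)=\frac12(r-K_2)$, and the behaviour beyond it. Even for the random states of Thm.~\ref{thm:random}, we do not know the exact exponent in the last window below $\rt$.

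It would also be useful to know which rank-deficient states admit an amplifier with $D(w\|\kappa)>0$, and how large $|R|$ must be in Thm.~\ref{thm:random}. Finally, Lem.~\ref{lem:protocol} uses that the target is pure. Our results therefore do not address channel simulation in which the environment may be discarded, the setting of the conjecture in~\cite{OYB}.


\appendix

\section{Achievability for the entanglement cost}\label{app:ach}

We derive Eq.~\eqref{eq:ach} by the usual second-moment calculation~\cite{HOW,DBWR}. Let $r\ge K_2\ge-\log d$. Choose $|A_1|=d^n$ and $|X|=|A_0|=\lfloor2^{nr}d^n\rfloor$. Alice applies a Haar random unitary from $A^nA_0$ to $A_1X$ and measures $X$. Let $\tau$ be the resulting state on $R^nA_1X$, and put $\Omega:=\rho_R^{\otimes n}\otimes\pi_{A_1X}$.

Consider the operator $(\rho_R^{-1/4}\rho\,\rho_R^{-1/4})^{\otimes n}\otimes\pi_{A_0}$. Its squared Hilbert--Schmidt norm is $2^{nK_2}/|A_0|$. Its component along the identity of $A^nA_0$ contributes $1$ to $Q(\tau\|\Omega)$. On average, the unitary and the measurement multiply the squared norm of the traceless component by
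\begin{align}
\frac{|X||A_1|^2-1}{|X|^2|A_1|^2-1}\le\frac1{|X|}\,.
\end{align}
So some unitary achieves $Q(\tau\|\Omega)\le1+2^{nK_2}|A_1|/|A_0|$. Since $D_{1/2}\le D_2$, we get
\begin{align}
P(\tau,\Omega)^2\le Q(\tau\|\Omega)-1\le2\cdot2^{n(K_2-r)}\,.
\end{align}
Bob applies the isometry given by Uhlmann's theorem for each outcome $x$. By Cauchy--Schwarz, the merging error is at most $P(\tau,\Omega)$.

\section{Finite exponent below the teleportation rate}\label{app:finite}

\begin{lemma}\label{lem:finite}
If the operators $\tr_R[(y\otimes1)\rho]$, $y\in\cB(R)$, span $\cB(A)$, then $E(r)<\infty$ for all $r<\rt$.
\end{lemma}

\begin{proof}
By the assumption there is a Hermiticity preserving map $\cL:\cB(\mathbb C^d)\to\cB(R)$ with $\cL^\dagger(\rho)=\Phi$. Tracing out $A$ gives $\cL^\dagger(\rho_R)=\pi$. Apply Lem.~\ref{lem:protocol} with $\xi=T=\Phi^{\otimes n}$, for which $p(T)=1$ and $q(T)=2^{-n\rt}$. For $r<\rt$ and large $n$,
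\begin{align}
\frac14\le\tr\Big[\big(\cE(\rho^{\otimes n})-\rho_R^{\otimes n}\otimes\omega\big)\,\cL^{\otimes n}(\Pi)\Big]\le2\eps\,\|\cL\|_{\cb}^n\,.
\end{align}
Hence $E(r)\le\log\|\cL\|_{\cb}$.
\end{proof}


\end{document}
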